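# Sharp Logarithmic Regret in Cloud Resource Reservation Against the Quantile of an Unknown Gaussian Cap

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud operator reserves a resource in each of $T$ slots and may fall short in a fraction $\epsilon<1/2$ of them. Liakopoulos, Paschos and Spyropoulos let an adversary choose the requests below an i.i.d. Gaussian cap whose law is given to the policy. We determine the price of not knowing that law. We assume that requests are bounded by the cluster size, that the adversary cannot see future values of the cap, and that the cap's parameters lie in known compact intervals. Regret is measured against the cap's $(1-\epsilon)$-quantile. We construct a deterministic policy that, for large known $T$, respects the violation budget on every request sequence and has regret at most $(\kappa+o(1))\ln T$, with an explicit constant $\kappa$. Under a nondegeneracy condition no policy has a smaller constant, even if it is randomized and feasible only in expectation. Against the $K$-slot benchmark computed from the requests' own law, we show that regret plus constraint residual is $\Omega(\sqrt T)$ for every $K$.**

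## I. Introduction

A reservation policy must keep its bill low while rarely falling short of demand. To obtain guarantees for non-stationary workloads, Liakopoulos, Paschos and Spyropoulos [1] proposed a probabilistic bound on the adversary: nature draws i.i.d. Gaussian caps $\Lambda_t$, and the adversary picks any request in $[0,\Lambda_t]$. Their policy, THOR, takes the law of the cap as an input. In practice this law is fitted to data, and [1] names its overestimation as the likely cause of the over-provisioning seen in the experiments.

Learning the cap is harder than it looks, because the policy sees only what the adversary lets through. The adversary can hold the requests down until an estimate settles, and then release them. This paper asks: *how much must a feasible policy overpay when the cap is unknown?*

### A. Prior Work

For windows of $K=T^{1-\delta}$ slots, [1] states regret $O(T^{1-\delta/2})$ and constraint residual $O(T^{1-\delta/4})$. The approach is extended to general convex problems in [2]. For convex constraints that are i.i.d., or that one action satisfies in every slot, both quantities can be made $\tilde O(\sqrt T)$ [3]–[5]. Benchmarks that are feasible only over the whole horizon are in general out of reach [6], [7].

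Logarithmic rates are known for i.i.d. inputs. Lai and Robbins [9] found the logarithmic cumulative squared error of the Robbins–Monro recursion [8]. Re-solving against the remaining budget gives logarithmic or nearly logarithmic regret in knapsack, multisecretary and online linear programs [10]–[12], with lower bounds of logarithmic order in [10], [12]. The first and last stages of our policy come from these two lines of work. Their analyses do not allow an adversary.

Online conformal prediction controls violations on arbitrary sequences [13], [14], and our middle stage is the quantile tracker of [14]. Closest in spirit are [15], [16], which combine such a guarantee with accuracy on i.i.d. data. We bound the signed reservation cost, and do so for every adversary below the cap. Adversaries that may only make an instance look easier are studied in semirandom models [17], where they can make inference strictly harder [18].

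### B. Our Contribution

Let $\phi$ be the standard normal density, $z>0$ the standard normal $(1-\epsilon)$-quantile, and $\sigma_+$ the largest admissible standard deviation of the cap. Set

$$\kappa=\frac{\sigma_+\,z\,\epsilon(1-\epsilon)}{\phi(z)^2}. \tag{1}$$

In the model of Section II (bounded requests, a non-anticipating adversary, a known horizon and compact parameter ranges), we prove the following.

- For large $T$, our policy never exceeds the violation budget. Its regret against the cap's quantile is at most $(\kappa+o(1))\ln T$. It observes only whether a violation occurred (Theorem 1).
- Under Condition 1 below, every policy that is feasible in expectation has regret at least $(\kappa-o(1))\ln T$ (Theorem 2). Half of this is paid early, because the adversary can hide all but one bit of each sample. The other half is paid late, because the adversary turns feasibility in expectation into an almost pathwise requirement.
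- Against the $K$-slot benchmark of the requests themselves, regret plus residual is $\Omega(\sqrt T)$, even for $K=1$ and a known cap (Theorem 3).

## II. System Model

**Requests and reservations.** We treat one resource of unit price, and return to several resources in Corollary 1. The horizon $T$ and the cluster size $D$ are known. In slot $t$ the policy reserves $x_t\in[0,D]$, based on past requests and possibly a private random seed. Then a request $\lambda_t\in[0,D]$ arrives. A violation is recorded by $v_t=\mathbb 1\{\lambda_t>x_t\}$. We fix $\epsilon\in(0,1/2)$ and write $\nu=\epsilon(1-\epsilon)$.

**Capped adversary.** Let $H(x)=\mathbb P(\Lambda>x)$ be a tail function. An adversary is *$H$-capped* if, for all $t$ and $x\ge0$,

$$\mathbb P(\lambda_t>x\mid \lambda_1,\dots,\lambda_{t-1},x_1,\dots,x_t)\le H(x).$$

This covers any adversary that sees the past and a fresh draw $\Lambda_t$, and then picks $\lambda_t\le\Lambda_t^+$.

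Let $\mathcal G$ be the set of Gaussian tails with mean in $[\mu_-,\mu_+]$ and standard deviation in $[\sigma_-,\sigma_+]$, where $\mu_-<\mu_+$ and $0<\sigma_-\le\sigma_+$. The policy knows $\mathcal G$ but not $H$. We assume that the quantile $q=\mu+\sigma z$ lies in $(0,D)$ throughout $\mathcal G$.

**Violation guarantees.** A policy has *residual at most $b$* if $\mathbb E\sum_t v_t\le\epsilon T+b$ for every adversary capped by some $H\in\mathcal G$. It is *feasible* if this holds with $b=0$. It is *surely feasible* if $\sum_t v_t\le\epsilon T$ on every sequence in $[0,D]^T$.

**Regret.** We define

$$R_T=\sup_{H\in\mathcal G}\ \sup_{H\text{-capped adversaries}}\ \mathbb E\sum_{t=1}^T(x_t-q).$$

### A. The Benchmark

The quantile $q$ is the cheapest static reservation that is feasible against all $H$-capped adversaries. It is also the benchmark that the analysis of [1] reaches. THOR's updates and regret proof use a convex envelope of the cap's tail. This envelope is the same in every slot, so the window inequality used in [1, Lemma 3] holds exactly for reservations of at least $q$, whatever the value of $K$.

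The $K$-slot benchmark $x^*(K)$, as defined in [1], is the smallest $x$ for which $\mathbb P(\lambda_t>x)$ averages at most $\epsilon$ over every $K$ consecutive slots. Since $x^*(K)\le q$, lower bounds on $R_T$ apply to it too.

### B. The Price of a Violation

Put $\gamma=-1/H'(q)$. Near $q$, avoiding one violation costs $\gamma$ units of reservation. For a Gaussian cap,

$$\gamma=\sigma/\phi(z),\qquad \gamma H''(q)=z/\sigma. \tag{2}$$

A lower bound on $R_T$ must exclude cases in which $q$ can be beaten by occasionally reserving nothing or everything.

**Condition 1.** *For some $\mu_0\in[\mu_-,\mu_+)$, the cap with mean $\mu_0$ and standard deviation $\sigma_+$ satisfies $q<\gamma(H(0)-\epsilon)$ and $D>q+\gamma\epsilon$.*

For $\epsilon=1\%$, it suffices that $0\le\mu_0\le34\sigma_+$ and $D\ge q+0.4\sigma_+$. The upper bound does not use this condition.

## III. Queue Assisted Learning of the Cap

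### A. Debt Queue

The policy keeps a real-valued level $y_t$ and reserves $x_t=[y_t]_0^D$, the projection of $y_t$ onto $[0,D]$. It records

$$s_t=\mathbb 1\{\lambda_t>y_t\},\qquad Q_t=\sum_{j\le t}(s_j-\epsilon).$$

We have $s_t=v_t$ when $y_t\ge0$, and $s_t=1$ otherwise. Hence $s_t\ge v_t$, and $s_t$ can be computed from the violation bit. The queue $Q_t$ is a signed debt of violations.

### B. Three Time Scales

Steps of order $1/t$ estimate $q$ efficiently, but they react slowly and can leave a large debt. We therefore use them in a short first stage, and spread the repayment over a long second stage. The second stage takes larger steps, so its own debt is small. A short third stage settles that debt. The analysis shows that whenever the adversary misleads one stage, the policy has already saved enough to cover the consequences in the later ones.

### C. Online Reservation Policy

---

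**Learn, Repay, Settle (LRS)**

**Parameters:** a gain $g>0$ and

$$\omega=(\ln T)^{1/4},\quad T_1=\lfloor T/\omega\rfloor,\quad T_3=\lfloor T/\omega^2\rfloor,\quad T_2=T-T_1-T_3,\quad \eta=\omega^3/T.$$

**Stage 1** ($T_1$ slots). Start from $y_1=0$ and update

$$y_{t+1}=y_t+\tfrac gt(s_t-\epsilon).$$

Let $a$ and $Q^{(1)}$ be the resulting level and debt.

**Stage 2** ($T_2$ slots). With $w=Q^{(1)}/T_2$, update

$$y_{t+1}=y_t+\eta(s_t-\epsilon+w).$$

Let $a'$ and $Q^{(2)}$ be the resulting level and debt.

**Stage 3** ($T_3$ slots). With $m=T-t+1$ slots left, set

$$y_t=\begin{cases}D,&\text{if }\epsilon m-Q_{t-1}<1,\\ [\,a+gQ_{t-1}/m\,]_0^D,&\text{otherwise.}\end{cases}$$

---

For the class $\mathcal G$ we use $g=\sigma_+/\phi(z)$.

## IV. Performance Analysis

We first prove feasibility. We then construct a Lyapunov function and bound the cost of each stage, valuing debt at the price $\gamma$.

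### A. Feasibility on Every Sequence

Summing the updates of the first two stages gives

$$gQ^{(1)}=T_1a-\sum_{t\le T_1}y_t,\qquad Q^{(2)}=(a'-a)/\eta. \tag{3}$$

From now on, $T$ is large enough that $T_1/T_2<\epsilon$, $g/T_1\le\eta\le g$ and $\epsilon T_3\ge(D+2g)/\eta$. This threshold depends only on $\epsilon$, $D$ and $g$.

**Lemma 1.** *All levels lie in $[-g,D+g]$. Moreover, $y_t\ge-g/t$ for $t\le T_1+1$, and $y_t\ge-\eta$ in Stage 2. LRS is surely feasible.*

*Proof.* Since $|w|<\epsilon$, in the first two stages the level rises when it is negative and falls when it is at least $D$. Each step has size at most $g$, which gives the range.

If $y_t\ge-g/t$ in Stage 1, then $y_{t+1}\ge-g\epsilon/t\ge-g/(t+1)$, whether or not $y_t$ is negative. Stage 2 therefore starts above $-\eta$, and its steps have size at most $\eta$.

Finally, $\epsilon m-Q_{t-1}=\epsilon T-\sum_{j<t}s_j$ is the unused budget. By (3), it is nonnegative when Stage 3 begins. It remains so, because the policy reserves $D$ whenever it is below one. ∎

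### B. An Increasing Lyapunov Function

In the rest of this section, $H$ need not be Gaussian. We require only that

$$H(q)=\epsilon,\quad 0<q<D,\quad H\text{ is twice differentiable at }q,\quad 0<\gamma\le g. \tag{4}$$

Fix $k>\max\{0,\gamma H''(q)\}$ and write

$$r=g/\gamma\ge1,\qquad u_t=y_t-q,\qquad e=a-q,\qquad e'=a'-q.$$

Let $\bar H(y)=H(y)$ for $y\ge0$ and $\bar H(y)=1$ for $y<0$. Given the past, $s_t=1$ has probability at most $\bar H(y_t)$. The letter $C$ denotes constants that depend on neither $T$ nor the adversary.

The usual quadratic Lyapunov function can grow when requests are lowered. We use an increasing function, whose drift is largest when the adversary does not intervene.

**Lemma 2.** *There are $c>0$ and a smooth increasing function $\Psi$, with $\Psi(0)=0$, $\Psi'(0)=1$ and $\Psi''(0)=k$, such that whenever $q+u\in[-g,D+g]$,*

$$\Psi(u)\ge u+cu^2, \tag{5}$$

$$\Psi(u)+\gamma\Psi'(u)\big(\bar H(q+u)-\epsilon\big)\le-cu^2. \tag{6}$$

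*Proof.* For $B\ge0$, let $\Psi(u)=\int_0^u\exp(ks+Bs^3)\,ds$. Then $\Psi''>0$, which gives (5) on a compact interval. The ratio

$$\chi_B(u)=\frac{\Psi(u)}{\Psi'(u)}=\int_0^u\exp\big(k(s-u)+B(s^3-u^3)\big)\,ds$$

is nonincreasing in $B$, for either sign of $u$. For (6) it suffices to bound $\chi_B(u)+\gamma(\bar H(q+u)-\epsilon)$ by a negative multiple of $u^2$.

For $B=0$ this expression equals $-\frac12(k-\gamma H''(q))u^2+o(u^2)$. The bound therefore holds on some interval $|u|\le\delta$, for all $B$ at once.

For $u\ge\delta$, the inequality $u^3-s^3\ge u^2(u-s)$ gives $\chi_B(u)\le1/(B\delta^2)$, while $\bar H(q+u)\le H(q+\delta)<\epsilon$. For $u\le-\delta$, we have $\chi_B(u)\le-\frac\delta2\exp(7B\delta^3/8)$, while $\bar H\le1$. For large $B$, the expression is thus below a negative constant on $|u|\ge\delta$. ∎

Consider an update $u_{t+1}=u_t+\alpha(s_t-\epsilon+w)$, with $w=0$ in Stage 1. Since $\Psi$ is increasing, we may replace $s_t$ by a Bernoulli variable $\bar s$ of mean $\bar H(y_t)$. Taylor's formula then gives

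$$\mathbb E[\Psi(u_{t+1})\mid\text{past}]\le\Psi(u_t)+\alpha\Psi'(u_t)\big(\bar H(y_t)-\epsilon+w\big)+\tfrac{\alpha^2}2\Psi''(u_t)\,\mathbb E(\bar s-\epsilon+w)^2+C\alpha^3. \tag{7}$$

### C. Cost of the Three Stages

Let $Z=\sum_{t\le T_1}u_t^2+T_1e^2$.

**Lemma 3** (Learning). *For some constant $c_1>0$,*

$$\mathbb E\Big[\sum_{\text{Stage 1}}(x_t-q)+\gamma Q^{(1)}\Big]\le\tfrac12k\nu g\gamma\ln T+C-c_1\mathbb EZ.$$

*Proof.* Use (7) with $\alpha=g/t$ and $w=0$. We have $|\bar H(y_t)-\epsilon|\le C|u_t|$, and hence $\Psi''(u_t)\mathbb E(\bar s-\epsilon)^2\le k\nu+C|u_t|$. Multiply (7) by $t/r$, apply (6), and use $C|u_t|/t\le cu_t^2/2+C'/t^2$. This yields

$$\tfrac tr\,\mathbb E\Psi(u_{t+1})\le\tfrac{t-1}r\,\mathbb E\Psi(u_t)-\big(1-\tfrac1r\big)\mathbb E\Psi(u_t)-\tfrac c2\mathbb Eu_t^2+\frac{k\nu g\gamma}{2t}+\frac C{t^2}.$$

Summing over $t\le T_1$ and applying (5),

$$\mathbb E\Big[\big(1-\tfrac1r\big)\sum u_t+\tfrac{T_1}re\Big]\le\tfrac12k\nu g\gamma\ln T+C-\mathbb E\Big[\tfrac c2\sum u_t^2+\tfrac crT_1e^2\Big].$$

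By (3), the bracket on the left equals $\sum u_t+\gamma Q^{(1)}$.

It remains to pass from $y_t$ to $x_t$. We have $x_t>y_t$ only if $u_t<-q$. Lemma 1 then gives $x_t-y_t\le g|u_t|/(qt)\le cu_t^2/4+C/t^2$. ∎

**Lemma 4** (Repayment).

$$\mathbb E\Big[\sum_{\text{Stage 2}}(x_t-q)+\gamma Q^{(2)}-\gamma Q^{(1)}\Big]\le C\omega^3+\frac C\omega\mathbb EZ-\frac{\gamma c}\eta\mathbb Ee'^2.$$

*Proof.* Use (7) with $\alpha=\eta$, together with (5), (6) and

$$w\Psi'(u)\le w+C|w||u|\le w+cu^2/\gamma+C'w^2.$$

We obtain

$$\mathbb E[\Psi(u_{t+1})\mid\text{past}]\le\Psi(u_t)-\tfrac\eta\gamma u_t+\eta w+C\eta w^2+C\eta^2.$$

Multiplying by $\gamma/\eta$ and summing over the stage,

$$\mathbb E\sum u_t\le\mathbb E\Big[\tfrac\gamma\eta\big(\Psi(e)-\Psi(e')\big)+\gamma Q^{(1)}+C(Q^{(1)})^2/T_2\Big]+C\eta T.$$

By (3) and (5), $\Psi(e)-\Psi(e')\le-\eta Q^{(2)}+Ce^2-ce'^2$. Also $e^2/\eta\le Z/(\eta T_1)\le CZ/\omega$. By (3) and Cauchy–Schwarz, $(Q^{(1)})^2\le2T_1Z/g^2$, so $(Q^{(1)})^2/T_2\le CZ/\omega$. Finally, $x_t\le y_t+\eta$ and $\eta T=\omega^3$. ∎

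**Lemma 5** (Settlement). *Conditionally on the first two stages,*

$$\mathbb E\sum_{\text{Stage 3}}(x_t-q)\le\gamma Q^{(2)}+\tfrac12k\nu g\gamma\ln T+C\Big(1+T_3e^2+\frac{(Q^{(2)})^2}{T_3}\Big).$$

*Proof.* *Removing the adversary.* Compare the actual run with a reference run that starts from the same state. In the reference run, a reservation $x<D$ is violated with probability exactly $H(x)$, and $D$ is never violated.

The two debts differ by an integer. When they are equal, the reservations agree, and we couple the slot so that an actual violation implies a reference violation. When the actual debt is smaller, one slot cannot make it larger. The reservation is nondecreasing in the debt, so it suffices to bound the reference run.

*The potential.* Put $\ell(u)=u+\gamma(H(q+u)-\epsilon)$. Choose $k'$ and $\beta>0$ with

$$\max\{0,\gamma H''(q)\}<k'<(1-4\beta)k.$$

There is a constant $C_0$ such that, for small $\delta$ and all $|e|,|\rho|\le\delta$,

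$$\ell(e+g\rho)\le\tfrac{k'}2(e+g\rho)^2,\qquad|\ell(e+g\rho)|\le\gamma C_0(\rho^2+e^2).$$

Fix such a $\delta$ with $\delta\le\epsilon/2$, $4C_0\delta\le\beta$ and $(1+g)\delta<\min\{q,D-q\}$.

With debt $Q$ and $m$ slots left, write $\rho=Q/m$ and define

$$U=\gamma Q+mP(\rho),\qquad P(\rho)=A\rho^2+A'\rho^4,\qquad A=\tfrac12kg\gamma.$$

Here $A'$ is large enough that $A'\rho^4\ge D+\gamma|\rho|$ whenever $|\rho|\ge\delta$.

If $|e|>\delta$ or $|\rho|>\delta$ at the start of the stage, then its regret is at most $DT_3\le\gamma Q^{(2)}+CT_3(\rho^2+e^2)$, and we are done. Otherwise, stop at the first slot in which $|\rho|>\delta$ or $m\le2/\epsilon$.

*The drift.* Before the stop, the reservation is $q+u$ with $u=e+g\rho$. The next value of $\rho$ is $\rho+\xi/(m-1)$, where $\xi=v_t-\epsilon+\rho$. Conditionally on the past,

$$\mathbb E\xi=-(r-1)\rho+\frac{\ell(u)-e}\gamma,\qquad\mathbb E\xi^2\le\nu+C(|\rho|+|e|).$$

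Taylor's formula and $\rho P'(\rho)\ge P(\rho)$ give

$$u+\mathbb E\Delta U\le\ell(u)-rP(\rho)+\frac{|P'(\rho)|\,(|\ell(u)|+|e|)}\gamma+\frac{A\nu}m+\frac{C(|\rho|+|e|)}m+\frac C{m^2}.$$

We have $rP\ge kg^2\rho^2/2$, $|\rho P'|\le4P$ and $|P'|\le C|\rho|$. By Young's inequality,

$$\begin{aligned}\ell(u)&\le(1-4\beta)rP+Ce^2, & |P'||\ell(u)|/\gamma&\le\beta P+Ce^2,\\ |P'||e|/\gamma&\le\beta P+Ce^2, & C(|\rho|+|e|)/m&\le\beta P+e^2+C'/m^2.\end{aligned}$$

Since $r\ge1$, it follows that

$$u+\mathbb E\Delta U\le A\nu/m+Ce^2+C/m^2. \tag{8}$$

If we stop with $|\rho|>\delta$, then $U\ge mD$, which covers all remaining regret. If we stop with $|\rho|\le\delta$ and $m\le2/\epsilon$, the remaining regret is at most $U+C$. Initially $U\le\gamma Q^{(2)}+C(Q^{(2)})^2/T_3$. Summing (8) up to the stop proves the lemma. ∎

### D. Logarithmic Regret

**Theorem 1** (Upper Bound). *For all $T\ge T_0(\epsilon,D,g)$, LRS is surely feasible. If $H$ satisfies (4) and $k>\max\{0,\gamma H''(q)\}$, then, uniformly over $H$-capped adversaries,*

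$$\mathbb E\sum_{t=1}^T(x_t-q)\le k\nu g\gamma\ln T+O\big((\ln T)^{3/4}\big).$$

*With $g=\sigma_+/\phi(z)$, its regret over $\mathcal G$ satisfies $R_T\le(\kappa+o(1))\ln T$.*

*Proof.* Add Lemmas 3–5. The linear debt terms cancel. In Lemma 5 we have $T_3e^2\le CZ/\omega$ and, by (3),

$$\frac{(Q^{(2)})^2}{T_3}\le\frac{2(e^2+e'^2)}{\eta^2T_3}\le\frac C\omega\Big(Z+\frac{e'^2}\eta\Big).$$

The regret is therefore at most

$$k\nu g\gamma\ln T+C\omega^3-\Big(c_1-\frac C\omega\Big)\mathbb EZ-\Big(\gamma c-\frac C\omega\Big)\frac{\mathbb Ee'^2}\eta.$$

For large $T$, the last two terms are nonpositive.

For $H\in\mathcal G$, fix $\delta>0$ and take $k=(1+\delta)z/\sigma$. By (2), $\gamma\le g$ and $k\nu g\gamma=(1+\delta)\kappa$, for every $\sigma$. All constants above are uniform on $\mathcal G$, because $q$, $D-q$ and $\sigma$ are bounded away from zero and infinity and $H'''$ is uniformly bounded. As $\delta$ is arbitrary, the claim follows. ∎

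## V. Lower Bounds

In this section the policy may be randomized and observes the requests in full. It has residual at most $b\ge0$, and we write $V=\sum_tv_t-\epsilon T-b$. All adversaries below ignore the reservations.

### A. From Expected to Almost Pathwise Feasibility

**Lemma 6** (Tilting). *Let the requests be i.i.d. with tail $F$, where $(1+\tau)F\le H$ on $[0,\infty)$ for some $\tau>0$ and $H\in\mathcal G$. For every event $E$ determined by the requests,*

$$\mathbb E[(1+\tau\mathbb 1_E)V]\le0. \tag{9}$$

*In particular, $\bar V=\mathbb E[V\mid\lambda_1,\dots,\lambda_T]$ satisfies $\mathbb E|\bar V|\le(1+2/\tau)(-\mathbb EV)$.*

*Proof.* Reweight the law of the request sequence in proportion to $1+\tau\mathbb 1_E$. Given the past, the new law of $\lambda_t$ has a density with respect to the old one. That density is a ratio of two conditional expectations of $1+\tau\mathbb 1_E$, so it is at most $1+\tau$. The new law is thus an $H$-capped adversary, and the residual guarantee gives (9).

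Taking $E=\{\bar V>0\}$ gives $\tau\mathbb E\bar V^+\le-\mathbb EV$. Now use $|\bar V|=2\bar V^+-\bar V$. ∎

### B. Requests That Reveal One Bit

Assume Condition 1. Put $\sigma=\sigma_+$ and $\gamma=\sigma/\phi(z)$. Let $H_\theta$ be the tail of $N(\theta,\sigma^2)$, and let $q_\theta=\theta+\sigma z$. For small $0<\Delta<\delta$, define

$$W=[q_{\mu_0}-\delta,\ q_{\mu_0}+\delta]\subset(0,D),\qquad\Theta=[\mu_0,\mu_0+\Delta]\subset[\mu_-,\mu_+).$$

For $\theta\in\Theta$, generate i.i.d. requests as follows.

1. Draw from $N(\theta,\sigma^2)$, and keep the value if it lies in $W$.
2. Otherwise, replace it by a draw from $N(\mu_0,\sigma^2)$ conditioned to lie on the same side of $W$.
3. Project the result onto $[0,D]$.

Call the resulting tail $F_\theta$. Gaussian likelihood ratios are monotone, so the replacement stochastically lowers the value. Hence

$$H_{\mu_0}\le F_\theta\le H_\theta\ \text{ on }[0,D),\qquad F_\theta=H_\theta\ \text{ on }W. \tag{10}$$

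The first inequality holds because, compared with $\mu_0$, the mass above $W$ is scaled up and the mass below $W$ is scaled down. The ratio $H_{\mu_+}/H_{\mu_0+\Delta}$ is continuous and exceeds one on $[0,D]$. So Lemma 6 applies, with one $\tau$ for all $\theta\in\Theta$.

Define

$$d_\theta(x)=F_\theta(x)-\epsilon,\qquad\ell_\theta(x)=x-q_\theta+\gamma d_\theta(x).$$

Since $\mathbb Ev_t=\mathbb EF_\theta(x_t)$, the regret $R(\theta)$ on this instance satisfies

$$R(\theta)+\gamma b=\underbrace{\sum_{t\le T/2}\mathbb E\ell_\theta(x_t)}_{R_1(\theta)}+\underbrace{\sum_{t>T/2}\mathbb E\ell_\theta(x_t)-\gamma\mathbb EV}_{R_2(\theta)}. \tag{11}$$

**Lemma 7.** *Fix $0<k<z/\sigma$ and $J>1/(\gamma^2\nu)$. There are $\delta$, $\Delta$ and $c_0\ge k\Delta^2/2$ such that, for all $\theta\in\Theta$:*

1. *$\ell_\theta(x)\ge\frac k2\max\{(x-q_\theta)^2,\ \gamma^2d_\theta(x)^2\}$ on $W$;*
2. *$\ell_\theta(x)\ge c_0$ on $[0,D]\setminus W$;*
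3. *one request, before projection, has Fisher information at most $J$ about $\theta$.*

*Proof.* On $W$, write $u=x-q_\theta$, so that $|u|\le2\delta$. By (2) and (10), $\ell_\theta=\frac z{2\sigma}u^2+O(|u|^3)$ and $\gamma d_\theta=-u+O(u^2)$. This gives item 1 for small $\delta$.

Let $p_-(\theta)$ and $p_+(\theta)$ be the masses below and above $W$. The conditional laws on these two sides do not depend on $\theta$. The Fisher information is therefore

$$\frac{p_-'(\theta)^2}{p_-(\theta)}+\frac{p_+'(\theta)^2}{p_+(\theta)}+O(\delta).$$

As $\delta\to0$, this tends uniformly to $\gamma^{-2}\big(\frac1{1-\epsilon}+\frac1\epsilon\big)=1/(\gamma^2\nu)$. This gives item 3. Now fix $\delta$.

The function $x-q_{\mu_0}+\gamma(H_{\mu_0}(x)-\epsilon)$ is strictly convex for $x\ge\mu_0$, with minimum zero at $q_{\mu_0}$. It is concave for $x\le\mu_0$, and positive at $x=0$ by Condition 1. The same condition gives $\ell_{\mu_0}(D)=D-q_{\mu_0}-\gamma\epsilon>0$. Thus $\ell_{\mu_0}\ge2c_0$ outside $W$, for some $c_0>0$. By (10), $\ell_\theta\ge\ell_{\mu_0}-\Delta$, so a small $\Delta$ completes the proof. ∎

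### C. The Two Ends of the Horizon

**Lemma 8** (Early Regret). *There is a prior $\pi$ on $\Theta$, independent of the policy and of $T$, with*

$$\int R_1(\theta)\,d\pi(\theta)\ge\frac k{2J}\ln T-C.$$

*Proof.* We use the van Trees inequality [19]. Suppose that a family of densities is smooth in $\theta$, with mean-zero score and Fisher information at most $J$. Suppose that the prior has a smooth density that vanishes at the endpoints of $\Theta$, with finite Fisher information $J_\pi$. Then every estimator based on $n$ i.i.d. observations has Bayes mean squared error at least $1/(nJ+J_\pi)$.

Take a squared-cosine prior, and let $\hat\theta_t$ be the projection of $x_t-\sigma z$ onto $\Theta$. Given the seed, this is an estimator based on $t-1$ observations. By Lemma 7, $\ell_\theta(x_t)\ge\frac k2(\hat\theta_t-\theta)^2$. Summing the van Trees bound over $t\le T/2$ proves the claim. ∎

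**Lemma 9** (Late Regret). *Uniformly over $\theta\in\Theta$, policies and $b$,*

$$R_2(\theta)\ge\tfrac12k\gamma^2\nu\ln T-O(\ln\ln T).$$

*Proof.* Write $d_t=d_\theta(x_t)$ and $\beta=k\gamma^2$. Both parts of $R_2(\theta)$ in (11) are nonnegative, and we may assume $R_2(\theta)\le\kappa\ln T$. Lemma 7 gives $d_\theta^2\le C\ell_\theta$. Together with Lemma 6, this yields

$$\sum_{t>T/2}\mathbb Ed_t^2\le C\ln T,\qquad\mathbb E|\bar V|\le C\ln T. \tag{12}$$

*A test martingale.* Let $M=\lceil\ln^4T\rceil$ and $S=\{j:T/2<j\le T-M\}$. The variables $\zeta_j=\mathbb 1\{\lambda_j>q_\theta\}-\epsilon$ are i.i.d., with mean zero and variance $\nu$. Set

$$Y_t=\sum_{j\in S,\ j<t}\frac{\zeta_j}{T-j},\qquad L=\sum_{j\in S}\frac1{T-j}=\ln T-O(\ln\ln T).$$

Then $\sum_{t\le T}\mathbb EY_t^2=\nu L$ and $|Y_t|\le L$. Since $\sum_{j\in S}(T-j)^{-2}\le2/M$, Hoeffding's inequality gives

$$\mathbb P(|Y_t|>1/\ln T)\le2\exp(-\ln^2T). \tag{13}$$

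The variable $Y_T$ depends only on the requests, and $\mathbb EY_T=0$. Also $|\bar V-\mathbb EV|\le T$. Splitting on the event in (13) and using (12),

$$|\mathbb E[Y_TV]|=|\mathbb E[Y_T(\bar V-\mathbb EV)]|\le\frac{2\mathbb E|\bar V|}{\ln T}+2LT\exp(-\ln^2T)\le C. \tag{14}$$

*The policy must move against $Y_t$.* For $t<j$, we have $\mathbb E[\zeta_jv_t]=0$. For $t>j$, conditioning on the past of slot $t$ gives $\mathbb E[\zeta_jv_t]=\mathbb E[\zeta_jd_t]$. For $t=j$,

$$\mathbb E[\zeta_jv_j]=\mathbb E\big[\min\{F_\theta(x_j),\epsilon\}-\epsilon F_\theta(x_j)\big]\ge\nu-\mathbb E|d_j|.$$

Divide by $T-j$ and sum over $j\in S$ and all $t$:

$$\mathbb E[Y_TV]\ge\nu L-\sum_{j\in S}\frac{\mathbb E|d_j|}{T-j}+\sum_{t>T/2}\mathbb E[d_tY_t].$$

By Cauchy–Schwarz and (12), the middle sum is $O(\sqrt{\ln T/M})$. So (14) gives

$$-\sum_{t>T/2}\mathbb E[d_tY_t]\ge\nu L-C. \tag{15}$$

*The cost of this movement.* For large $T$ and $|Y_t|\le1/\ln T$, we claim that

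$$\ell_\theta(x_t)\ge-\beta d_tY_t-\tfrac\beta2Y_t^2.$$

If $x_t\in W$, this follows from $\ell_\theta(x_t)\ge\beta d_t^2/2$ and $(d_t+Y_t)^2\ge0$. Otherwise the left side is at least $c_0$, and the right side is at most $\beta/\ln T$.

On the event in (13), the inequality fails by at most $\beta L$. These failures contribute $o(1)$ in total. Summing and using (15),

$$\sum_{t>T/2}\mathbb E\ell_\theta(x_t)\ge\beta\nu L-\tfrac12\beta\nu L-C=\tfrac12\beta\nu L-C.\qquad∎$$

**Theorem 2** (Lower Bound). *Under Condition 1, every policy with residual at most $b\ge0$ satisfies*

$$R_T+\frac{\sigma_+}{\phi(z)}\,b\ \ge\ (\kappa-o(1))\ln T,$$

*where the $o(1)$ term depends on neither the policy nor $b$.*

*Proof.* Average (11) over $\pi$ and apply Lemmas 8 and 9. The coefficient of $\ln T$ is $k/(2J)+k\gamma^2\nu/2$. As $k\uparrow z/\sigma_+$ and $J\downarrow1/(\gamma^2\nu)$, each of the two terms tends to $\kappa/2$. ∎

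### D. No Logarithmic Regret Against the K Benchmark

**Theorem 3.** *Fix a known Gaussian cap $H$ with $0<q<D$. There is $c>0$ with the following property. If a policy has residual at most $b\ge0$ against all $H$-capped adversaries, then for every $1\le K\le T$ its worst-case regret $R_T^K$ against $x^*(K)$ satisfies $R_T^K+b\ge c\sqrt T$.*

*Proof.* Let the requests be i.i.d., equal to $q/2$ with probability $\epsilon$ and to zero otherwise. Then $x^*(K)=0$ for every $K$. The proof of Lemma 6 applies with $\tau=H(q/2)/\epsilon-1>0$.

Let $X$ be the number of positive requests minus $\epsilon T$. Let $N$ be the number of positive requests that the policy covers. Then $V=X-N-b$, and (9) with $E=\{X>0\}$ gives

$$(1+\tau)(\mathbb EN+b)\ge\tau\,\mathbb EX^+=\Omega(\sqrt T).$$

The expected number of slots with $x_t\ge q/2$ is $\mathbb EN/\epsilon$. Hence $R_T^K\ge q\,\mathbb EN/(2\epsilon)$. ∎

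### E. The Minimax Regret

**Corollary 1.** *Under Condition 1, the smallest regret $R_T$ of a feasible policy is $(\kappa+o(1))\ln T$. The same holds for surely feasible policies. Suppose instead that there are $I$ resources with prices $c_i$, each with its own violation guarantee and its own class of caps satisfying Condition 1. Then the smallest total regret is $(\sum_ic_i\kappa_i+o(1))\ln T$.*

*Proof.* For one resource, combine Theorems 1 and 2. For several, the upper bound follows by running LRS on each. For the lower bound, draw the parameters and requests of different resources independently. For resource $i$, the requests of the other resources act as part of the seed. The proof of Theorem 2 bounds regret averaged over the prior, so the bounds add. ∎

## VI. Numerical Evaluation of the Constant

For comparison, suppose that $\sigma$ is known and that the policy observes the cap's samples themselves. Let $\hat\mu_{t-1}$ be their running mean. The policy can reserve $D$ in the first slot, and afterwards the standard prediction bound

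$$\Big[\hat\mu_{t-1}+\sigma z\sqrt{1+1/(t-1)}\Big]_0^D.$$

Each slot is then violated with probability at most $\epsilon$, and the regret is at most $\frac12\sigma z\ln T+O(1)$. With $\sigma_-=\sigma_+=\sigma$, the constant (1) is larger by the factor $2\epsilon(1-\epsilon)/\phi(z)^2$. Table I evaluates both formulas at the guarantees used in [1].

TABLE I. COEFFICIENT OF $\sigma\ln T$ IN THE REGRET

| Guarantee $\epsilon$ | 25% | 20% | 10% | 5% | 1% | 0.5% |
|---|---|---|---|---|---|---|
| Cap observed, $z/2$ | 0.34 | 0.42 | 0.64 | 0.82 | 1.16 | 1.29 |
| Capped adversary, $\kappa/\sigma$ | 1.25 | 1.72 | 3.74 | 7.35 | 32.4 | 61.3 |
| Ratio | 3.7 | 4.1 | 5.8 | 8.9 | 27.9 | 47.6 |

These are asymptotic coefficients. The stage lengths of LRS were chosen to keep the proof short, and the resulting threshold $T_0$ and lower-order terms are very large. We make no claim about its performance at practical horizons.

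## VII. Conclusion

For bounded requests below an unknown Gaussian cap, and under Condition 1, the minimax regret against the cap's quantile is $(\kappa+o(1))\ln T$. A deterministic policy with one bit of feedback attains it while respecting the budget on every sequence. Randomization, full observation of the requests, and feasibility only in expectation do not lower the constant. The constant is also independent of the cluster size. Unknown horizons, unbounded requests and adversaries that see future values of the cap are not covered by our analysis.
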